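\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\KK}{\mathscr{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{A Short Proof of the Law of Large Numbers and CLT for\\
Finite State Non-stationary Markov Jump Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

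\begin{abstract}
Fischer and Glynn established a strong law and a central limit theorem for the
cumulative reward of a finite state Markov jump process whose rates and rewards
vary measurably in time. Their hypotheses are that the rates are bounded above
and away from zero on a fixed irreducible graph, that rewards are bounded,
non-negative and accrue at a positive mean rate, that scheduled payments are
separated in time, and, for the central limit theorem, that a non-degeneracy
condition holds. We give a short proof of both theorems under the same
hypotheses, using neither martingales nor spectral theory. A one-step induction
shows that the logarithm of the moment generating function of the reward up to
time $t$ is analytic and bounded by $t$ on a fixed disc. A single covariance
calculation bounds the variance from below. Under the hypotheses of the central
limit theorem, the argument also gives a Berry--Esseen bound of order $t^{-1/2}$.
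\end{abstract}

\section{Introduction}

Demand and staffing in a service system change with the hour, the day and the
season. A natural model is then a Markov jump process $X=(X(t):t\ge0)$ on a
finite set $S$ whose rate matrix $Q(t)=(Q(t,x,y):x,y\in S)$ depends on $t$, and a
basic question is how the reward earned over a long horizon is distributed.

Fischer and Glynn \cite{FG} studied this question for four kinds of reward.
Reward accrues at rate $r(t,x)$ in state $x$. A lump sum $\GG(T_j,Y_{j-1},Y_j)$ is
paid at the $j$th jump time $T_j$, when the right continuous process $X$ moves
from $Y_{j-1}$ to $Y_j$. A lump sum $\HH(t_i,X(t_i))$ is paid at each of the
scheduled times $0<t_1<t_2<\cdots$. Finally, a lump sum
$\KK(\Lambda_k,X(\Lambda_k))$ is paid at each event time $\Lambda_k$ of a process
$N$ that, given $X$, is Poisson with intensity $\beta(t,X(t))$. The cumulative
reward is
\[
R(t)\triangleq\int_0^t r(s,X(s))\,ds+\sum_{T_j\le t}\GG(T_j,Y_{j-1},Y_j)
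+\sum_{0<t_i\le t}\HH(t_i,X(t_i))+\sum_{\Lambda_k\le t}\KK(\Lambda_k,X(\Lambda_k)).
\]
The main results of \cite{FG} are the law of large numbers (LLN) and central
limit theorem (CLT)
\begin{equation}\label{eq:main}
\frac{R(t)}{\E R(t)}\to1\quad\text{a.s.},\qquad
\frac{R(t)-\E R(t)}{\sqrt{\Var R(t)}}\Rightarrow\mathcal N(0,1)
\end{equation}
as $t\to\infty$. The LLN holds under the measurability, irreducibility,
boundedness, positivity and spacing assumptions \ref{a1}--\ref{a5} below. The CLT
uses in addition the non-degeneracy assumption \ref{a6}. Neither $\E R(t)/t$ nor
$\Var R(t)/t$ need converge.

The proof in \cite{FG} builds a martingale from a time-dependent Poisson
equation, computes its quadratic variation, proves an LLN for that quadratic
variation, and verifies the conditions of a martingale CLT through fourth moment
estimates. Our purpose is to reach \eqref{eq:main} by a shorter route. We offer:
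\begin{enumerate}[label=(\arabic*)]
\item an elementary induction showing that, under \ref{a1}--\ref{a5},
$|\log\E e^{\theta R(t)}|\le t$ for $t\ge1$ and all complex $\theta$ in a fixed
disc about $0$ (Theorem \ref{thm:cgf});
\item proofs of the LLN under \ref{a1}--\ref{a5} (Theorem \ref{thm:lln}) and the
CLT under \ref{a1}--\ref{a6} (Theorem \ref{thm:clt}), each a few lines long once
the variance has been bounded from below (Proposition \ref{prop:var});
\item under \ref{a1}--\ref{a6}, the bound $O(t^{-1/2})$ on the error of the
normal approximation (Corollary \ref{cor:be}), a rate anticipated without proof
in \cite[Section 7]{FG}.
\end{enumerate}
The outside tools needed for \eqref{eq:main} are Cauchy's estimate, L\'evy's
continuity theorem and basic facts about Poisson processes. No result of
\cite{FG} and no CLT is invoked. We do not revisit the computational, periodic or
resetting results of \cite{FG}.

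The CLT for non-stationary Markov chains in discrete time goes back to Dobrushin
\cite{Dob}. Sethuraman and Varadhan \cite{SV} gave a martingale proof, whose plan
is close to that of \cite{FG}. The other established approach, begun by Nagaev
\cite{Nag} for stationary chains, perturbs the transition matrices by a complex
parameter. Its non-stationary form rests on a sequential complex
Perron--Frobenius theorem \cite{HK}, proved by contraction in the complex cones
of Rugh \cite{Rugh} and Dubois \cite{Dub}. With such a theorem, Dolgopyat and
Hafouta \cite{DH} and Hafouta and Williams \cite{HW} obtained Berry--Esseen
bounds for bounded additive functionals of elliptic chains and Doeblin chains,
respectively, however slowly the variance diverges. These two papers are the
closest to ours in method. The inequality that our induction propagates
describes an invariant complex cone, an idea that belongs to this literature. Our
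observation is that invariance is enough here, and that it can be checked in two
lines. Projective metrics, eigenvectors and convergence of the normalized
products are not needed.

Passing from a bound on an analytic logarithm to a CLT is a classical step; see
\cite{SS,Bryc,LPRS}. Our construction of $X$ is a graphical representation in the
manner of Harris \cite{Har}. The general inequality behind our variance bound is
the first term of the Fock space identity of Last and Penrose
\cite[Theorem 1.1]{LP11}, and we include its short proof.

Section \ref{sec:mixing} gives the assumptions, the construction and a mixing
estimate. Section \ref{sec:cgf} contains the induction. The LLN and the CLT are
deduced in Sections \ref{sec:lln} and \ref{sec:clt}.

\section{Construction and Mixing of the Jump Process}\label{sec:mixing}

Let $d\triangleq|S|<\infty$, and let $X(0)$ have an arbitrary distribution $\mu$.
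Given $X$ and $N$, all the lump sums are independent, and $\GG(t,x,y)$,
$\HH(t_i,x)$ and $\KK(t,x)$ have distribution functions $G(t,x,y,\cdot)$,
$H(t_i,x,\cdot)$ and $K(t,x,\cdot)$. We treat an external reward as a jump from a
state to itself, by setting
\[
a(t,x,y,dz)\triangleq
\begin{cases}Q(t,x,y)\,G(t,x,y,dz)&\text{if }y\ne x,\\
\beta(t,x)\,K(t,x,dz)&\text{if }y=x.\end{cases}
\]
Put
\[
\gamma(t,x)\triangleq\sum_y\int z\,a(t,x,y,dz),\qquad
\tilde r\triangleq r+\gamma,\qquad
h(t_i,x)\triangleq\int z\,H(t_i,x,dz).
\]
The following are the assumptions of \cite{FG}, with the same numbering. Since $S$
is finite, their constants can be taken independent of the state.

\begin{assumption}\label{a1}
The quantities $Q(t,x,y)$, $r(t,x)$, $\beta(t,x)$, $G(t,x,y,z)$ and $K(t,x,z)$
are measurable functions of $t$.
\end{assumption}
\begin{assumption}\label{a2}
The set $\mathcal B\triangleq\{(x,y):Q(t,x,y)>0\}$ is the same for all $t$, and
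the directed graph $(S,\mathcal B)$ is strongly connected.
\end{assumption}
\begin{assumption}\label{a3}
There are $q\in(0,1]$ and $\bar q<\infty$ with $q\le Q(t,x,y)\le\bar q$ for all
$t\ge0$ and $(x,y)\in\mathcal B$.
\end{assumption}
\begin{assumption}\label{a4}
The functions $r$ and $\beta$ are non-negative and bounded, all the lump-sum
distributions are supported in one interval $[0,c]$, and
$\inf_t r(t,x)+\inf_t\gamma(t,x)>0$ for each $x\in S$.
\end{assumption}
\begin{assumption}\label{a5}
With $t_0=0$, we have $\tau\triangleq\inf_{i\ge1}(t_i-t_{i-1})>0$.
\end{assumption}

Our results concern only the law of $(X,R)$, so we may choose a convenient
construction. Let $\Pi$ be a Poisson process on
$(0,\infty)\times S\times S\times[0,c]$ with intensity measure
$\alpha\triangleq ds\,a(s,x,y,dz)$. By \ref{a3} and \ref{a4}, there is
$\lambda\in(0,\infty)$ with $\sum_{x,y}a(s,x,y,[0,c])\le\lambda$ for all $s$.
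Take $\Pi$, $X(0)$ and the variables $\HH(t_i,x)$, $i\ge1$, $x\in S$, to be
mutually independent. Read the points of $\Pi$ in order of time, each point
$(s,x,y,z)$ being the instruction
\begin{center}
\emph{if $X(s-)=x$, move to $y$ and collect $z$; otherwise do nothing.}
\end{center}
The continuous and scheduled rewards are added as in the definition of $R$.

This produces the required law. While in state $x$, the process jumps to $y\ne x$
at rate $Q(s,x,y)$. Its path depends neither on the marks $z$ nor on the points
with $y=x$. Hence, given $X$, the points with $y=x$ that are obeyed form a Poisson
process with intensity $\beta(s,X(s))$, and the lump sums are conditionally
independent with the prescribed distributions.

Write $\E_{s,x}$ for expectation when the construction is started in state $x$ at
time $s$, and $P(s,t)$ for the transition matrix from time $s$ to time $t$. The
randomness used after time $s$ is independent of that used up to time $s$. Thus
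the conditional law of $(X(t),R(t)-R(s))_{t\ge s}$ given the past depends only on
$X(s)$; we call this the Markov property.

We will use Mecke's formula \cite[Theorem 4.1]{LP17}: for measurable $F\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{\omega\in\Pi}F(\omega,\Pi)=\int\E F(\omega,\Pi\cup\{\omega\})\,\alpha(d\omega).
\end{equation}
By conditioning, $F$ may also depend on $X(0)$ and the $\HH(t_i,x)$. Adding a
point at time $u$ does not alter $X(u-)$, which equals $X(u)$ a.s. So
\eqref{eq:mecke}, applied to the lump sums collected from $\Pi$, gives
\begin{equation}\label{eq:mean}
m(s,t,x)\triangleq\E_{s,x}[R(t)-R(s)]
=\int_s^t\E_{s,x}\tilde r(u,X(u))\,du+\sum_{s<t_i\le t}\E_{s,x}h(t_i,X(t_i)).
\end{equation}

For a complex row vector $v$, let $\|v\|\triangleq\sum_x|v(x)|$ and
$v\one\triangleq\sum_xv(x)$.

\begin{proposition}\label{prop:mixing}
Under \ref{a1}--\ref{a5}, there are $\delta\in(0,1)$ and $b<\infty$ such that, for
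all $s\ge0$, $x,y\in S$, $v\in\mathbb C^S$ and $\theta\ge0$,
\begin{align}
P(s,s+1,x,y)&\ge\delta,\label{eq:doeblin}\\
\|vP(s,s+1)\|&\le\delta|v\one|+(1-\delta)\|v\|,\label{eq:contract}\\
\E_{s,x}e^{\theta(R(s+1)-R(s))}&\le\exp\big(b\theta+\lambda(e^{b\theta}-1)\big).
\label{eq:expmom}
\end{align}
\end{proposition}

\begin{proof}
Choose a path $x=x_0,\dots,x_\ell=y$ in $\mathcal B$ with $0\le\ell<d$, and cut
$(s,s+1]$ into $d$ equal subintervals. Consider the event that $\Pi$ has exactly
$\ell$ points during $(s,s+1]$, the $j$th of which falls in the $j$th subinterval
and has the form $(\cdot,x_{j-1},x_j,\cdot)$. This event carries $X$ from $x$ to
$y$, and its probability is at least $\delta\triangleq e^{-\lambda}(q/d)^d$. This
proves \eqref{eq:doeblin}. Subtracting $\delta$ from each entry of one column of
$P(s,s+1)$ leaves a non-negative matrix with row sums $1-\delta$, which gives
\eqref{eq:contract}. Finally, with $b\triangleq\sup r+c(1+1/\tau)$, we have
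\begin{equation}\label{eq:increment}
0\le R(s+1)-R(s)\le b(1+Z),
\end{equation}
where $Z$ is the number of points of $\Pi$ during $(s,s+1]$. Since $Z$ is Poisson
with mean at most $\lambda$, \eqref{eq:expmom} follows.
\end{proof}

\section[The Cumulant Generating Function of R(t)]{The Cumulant Generating Function of $R(t)$}
\label{sec:cgf}

By \eqref{eq:increment}, $R(t)$ has all exponential moments, so
$\phi_t(\theta)\triangleq\E e^{\theta R(t)}$ is an entire function of $\theta$. If
the increments of $R$ were independent, then for small $\theta$ it would be a
product of about $t$ factors close to $1$. We show that this remains true here.
Write $\sigma^2(t)\triangleq\Var R(t)$.

\begin{theorem}\label{thm:cgf}
Under \ref{a1}--\ref{a5}, there is $\epsilon>0$ with the following property. For
each $t\ge1$, there is an analytic function $\psi_t$ on the disc
$|\theta|<\epsilon$ such that $\phi_t=e^{\psi_t}$, $\psi_t(0)=0$ and
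$|\psi_t|\le t$. Moreover, $\sigma^2(t)\le2t/\epsilon^2$, and
\begin{equation}\label{eq:taylor}
\Big|\psi_t(\theta)-\theta\,\E R(t)-\tfrac12\theta^2\sigma^2(t)\Big|
\le2t\,|\theta/\epsilon|^3\qquad\text{for }|\theta|\le\epsilon/2.
\end{equation}
\end{theorem}

\begin{proof}
Choose $\epsilon>0$ so that the right-hand side of \eqref{eq:expmom} is at most
$1+\delta/6$ at $\theta=\epsilon$. Fix a complex $\theta$ with
$|\theta|<\epsilon$, and define the row vector $v_t$ by
\[
v_t(y)\triangleq\E\big[e^{\theta R(t)};X(t)=y\big],
\]
so that $\phi_t=v_t\one$. For an integer $n\ge0$ and $n\le t\le n+1$, the Markov
property gives
\[
v_t(y)-(v_nP(n,t))(y)=\sum_xv_n(x)\,\E_{n,x}\big[e^{\theta(R(t)-R(n))}-1;X(t)=y\big].
\]
Since $|e^{\theta w}-1|\le e^{\epsilon w}-1$ for $w\ge0$ and $R$ is
non-decreasing, it follows that
\begin{equation}\label{eq:perturb}
\|v_t-v_nP(n,t)\|\le\tfrac\delta6\|v_n\|.
\end{equation}

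We claim that, for every integer $n\ge0$,
\begin{equation}\label{eq:cone}
\phi_n\ne0\qquad\text{and}\qquad\|v_n\|\le2|\phi_n|.
\end{equation}
This holds for $n=0$, because $v_0=\mu$. Suppose that it holds for $n$. Since
$P(n,t)\one=\one$, \eqref{eq:perturb} gives
\begin{equation}\label{eq:ratio}
|\phi_t-\phi_n|\le\tfrac\delta3|\phi_n|\qquad\text{for }n\le t\le n+1.
\end{equation}
In particular, $\phi_{n+1}\ne0$. By \eqref{eq:contract}, \eqref{eq:perturb} and
\eqref{eq:ratio},
\[
\|v_{n+1}\|\le\delta|\phi_n|+\big(1-\delta+\tfrac\delta6\big)\,2|\phi_n|
=2\big(1-\tfrac\delta3\big)|\phi_n|\le2|\phi_{n+1}|.
\]
This completes the induction, so \eqref{eq:cone} and \eqref{eq:ratio} hold for
all $n$.

Now $\phi_t$ is the product of the $\lceil t\rceil$ ratios
$\phi_{\min(n+1,t)}/\phi_n$, $0\le n<t$. On the disc, each ratio is analytic,
equals $1$ at $\theta=0$, and stays within $1/3$ of $1$. Its principal logarithm
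is therefore analytic, with modulus at most $\sum_{j\ge1}3^{-j}=1/2$. Let
$\psi_t$ be the sum of these logarithms. Then $|\psi_t|\le\lceil t\rceil/2\le t$.

By Cauchy's estimate, the coefficient of $\theta^j$ in $\psi_t$ has modulus at
most $t/\epsilon^j$. The coefficients for $j=1,2$ are $\E R(t)$ and
$\sigma^2(t)/2$. This gives the variance bound, and summing over $j\ge3$ gives
\eqref{eq:taylor}.
\end{proof}

\section[The Strong Law for R(t)]{The Strong Law for $R(t)$}\label{sec:lln}

Because $R$ is monotone, the variance bound alone yields the LLN, by the
classical argument along perfect squares.

\begin{theorem}[{\cite[Theorem 2]{FG}}]\label{thm:lln}
Under \ref{a1}--\ref{a5}, $R(t)/\E R(t)\to1$ a.s.\ as $t\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:mean} and \ref{a4}, $\E R(t)\ge c_0t$ for some $c_0>0$. Theorem
\ref{thm:cgf} and Chebyshev's inequality give
\[
\p\Big(\Big|\frac{R(k^2)}{\E R(k^2)}-1\Big|>\eta\Big)\le\frac{2}{(\epsilon c_0\eta k)^2}
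\]
for $\eta>0$ and $k\ge1$, so $R(k^2)/\E R(k^2)\to1$ a.s.\ by the Borel--Cantelli
lemma. For $k^2\le t\le(k+1)^2$,
\[
\frac{R(k^2)}{\E R((k+1)^2)}\le\frac{R(t)}{\E R(t)}\le\frac{R((k+1)^2)}{\E R(k^2)}.
\]
By \eqref{eq:increment}, $\E R((k+1)^2)-\E R(k^2)=O(k)$. Hence both bounds
converge to $1$ a.s.
\end{proof}

\section[The Normal Approximation for R(t)]{The Normal Approximation for $R(t)$}
\label{sec:clt}

In view of \eqref{eq:taylor}, all that remains is to bound $\sigma^2(t)$ from
below. The non-degeneracy assumption of \cite{FG} is phrased in terms of the
function
\begin{align*}
\nu(s,x)\triangleq{}&\int_s^\infty\big[\E_{s,x}\tilde r(u,X(u))-\E\tilde r(u,X(u))\big]du\\
&+\sum_{t_i>s}\big[\E_{s,x}h(t_i,X(t_i))-\E h(t_i,X(t_i))\big].
\end{align*}
If $p$ and $p'$ are probability vectors, then $(p-p')\one=0$, so iterating
\eqref{eq:contract} gives $\|(p-p')P(s,u)\|\le2(1-\delta)^{\lfloor u-s\rfloor}$.
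Since $\tilde r$ and $h$ are bounded and \ref{a5} holds, the integral and the sum
converge absolutely, and the times beyond $t\ge s$ contribute
$O((1-\delta)^{t-s})$, uniformly in $s$. Comparing with \eqref{eq:mean}, we obtain
a constant $C<\infty$ such that
\begin{equation}\label{eq:nu}
\big|[\nu(s,y)-\nu(s,x)]-[m(s,t,y)-m(s,t,x)]\big|\le C(1-\delta)^{t-s}
\end{equation}
for all $0\le s\le t$ and $x,y\in S$.

\begin{assumption}\label{a6}
One or both of the following hold:
\begin{enumerate}[label=\roman*)]
\item $\displaystyle\inf_{s\ge0}\sum_{(x,y)\in\mathcal B}
\int\big(z+\nu(s,y)-\nu(s,x)\big)^2G(s,x,y,dz)>0$;
\item $\inf_s\beta(s,x)>0$ and $\inf_s\int z\,K(s,x,dz)>0$ for each $x\in S$.
\end{enumerate}
\end{assumption}

We use this assumption only through its consequence
\begin{equation}\label{eq:xi}
\xi\triangleq\inf_{s\ge0}\sum_{x,y}\int\big(z+\nu(s,y)-\nu(s,x)\big)^2a(s,x,y,dz)>0.
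\end{equation}
In case i), this follows from the terms with $y\ne x$ and \ref{a3}. In case ii),
it follows from the terms with $y=x$ and Jensen's inequality.

\begin{proposition}\label{prop:var}
Under \ref{a1}--\ref{a6}, $\liminf_{t\to\infty}\sigma^2(t)/t>0$.
\end{proposition}

\begin{proof}
Fix $t\ge1$. Let $\omega=(s,x,y,z)$, where $s\in[1,t]$ is not a scheduled time,
and let $R^\omega(t)$ be the reward obtained when $\omega$ is added to $\Pi$. If
$X(s-)\ne x$, the new point has no effect. If $X(s-)=x$, it pays $z$, and the
process continues from $y$ instead of $x$. By the Markov property,
\[
D(\omega)\triangleq\E R^\omega(t)-\E R(t)
=\p(X(s)=x)\,\big(z+m(s,t,y)-m(s,t,x)\big).
\]
Put $D(\omega)=0$ for all other $\omega$. Then $D$ is bounded and vanishes off a
set of finite $\alpha$-measure. Hence the compound Poisson variable
$W\triangleq\sum_{\omega\in\Pi}D(\omega)$ has mean $\int D\,d\alpha$ and variance
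$\int D^2d\alpha$. Applying \eqref{eq:mecke} to the positive and negative parts of
$D(\omega)R(t)$ gives
\[
\Cov(R(t),W)=\int D(\omega)\big(\E R^\omega(t)-\E R(t)\big)\,\alpha(d\omega)
=\int D^2d\alpha.
\]
Therefore $0\le\Var(R(t)-W)=\sigma^2(t)-\int D^2d\alpha$.

By \eqref{eq:doeblin}, $\p(X(s)=x)\ge\delta$ for $s\ge1$. Using \eqref{eq:nu},
\eqref{eq:xi} and the inequality $(A+B)^2\ge A^2/2-B^2$, we conclude that
\[
\sigma^2(t)\ge\int D^2d\alpha
\ge\delta^2\int_1^t\Big(\frac\xi2-\lambda C^2(1-\delta)^{2(t-s)}\Big)ds
=\frac{\delta^2\xi}{2}\,t-O(1).\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem 3]{FG}}]\label{thm:clt}
Under \ref{a1}--\ref{a6}, $(R(t)-\E R(t))/\sigma(t)\Rightarrow\mathcal N(0,1)$ as
$t\to\infty$.
\end{theorem}

\begin{proof}
Let $f_t$ be the characteristic function of $(R(t)-\E R(t))/\sigma(t)$, and put
$\kappa_t\triangleq2t/(\epsilon\sigma(t))^3$. Taking $\theta=\ii u/\sigma(t)$ in
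\eqref{eq:taylor} gives
\begin{equation}\label{eq:cf}
f_t(u)=e^{-u^2/2+\rho_t(u)},\qquad|\rho_t(u)|\le\kappa_t|u|^3
\qquad\text{for }|u|\le\epsilon\sigma(t)/2.
\end{equation}
By Proposition \ref{prop:var}, $\sigma(t)\to\infty$ and $\kappa_t=O(t^{-1/2})$.
So $f_t(u)\to e^{-u^2/2}$ for each real $u$, and L\'evy's continuity theorem
applies.
\end{proof}

\begin{remark}
When the scheduled rewards are random, the martingale of \cite{FG} also jumps at
each $t_i$, by $\HH(t_i,X(t_i))-h(t_i,X(t_i))$. These jumps are missing from the
quadratic variation formula in \cite[Proposition 2]{FG}. The proofs above do not
use that formula, and they show that both limit theorems hold as stated.
\end{remark}

The proof of \eqref{eq:cf} does not use \ref{a6}, and it also yields a rate of
convergence. Let $\Phi$ denote the standard normal distribution function.

\begin{corollary}\label{cor:be}
Under \ref{a1}--\ref{a5}, for every $t\ge1$ with $\sigma(t)>0$,
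\[
\sup_{z\in\mathbb R}\Big|\p\Big(\frac{R(t)-\E R(t)}{\sigma(t)}\le z\Big)-\Phi(z)\Big|
\le\frac{30\,t}{(\epsilon\sigma(t))^3}.
\]
In particular, the CLT holds whenever $\sigma^2(t)/t^{2/3}\to\infty$. If \ref{a6}
also holds, the error is $O(t^{-1/2})$.
\end{corollary}

\begin{proof}
Esseen's smoothing inequality \cite[Section XVI.3]{Fel} states that, for every
$T>0$, the supremum is at most
\[
\frac1\pi\int_{-T}^T\frac{|f_t(u)-e^{-u^2/2}|}{|u|}\,du+\frac{24}{\pi\sqrt{2\pi}\,T}.
\]
Take $T=1/(4\kappa_t)$. Since $(\epsilon\sigma(t))^2\le2t$, we have
$T\le\epsilon\sigma(t)/4$. For $|u|\le T$, \eqref{eq:cf} then gives
$|\rho_t(u)|\le u^2/4$, and the inequality $|e^\rho-1|\le|\rho|e^{|\rho|}$ gives
$|f_t(u)-e^{-u^2/2}|\le\kappa_t|u|^3e^{-u^2/4}$. The supremum is thus at most
$\big(4/\sqrt\pi+96/(\pi\sqrt{2\pi})\big)\kappa_t\le15\kappa_t$. The last assertion
follows from Proposition \ref{prop:var}.
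\end{proof}

\end{document}
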